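# What heredity buys for honest inference in factorial experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

In a $2^K$ factorial experiment with few replications, screening the factorial effects can greatly shorten confidence intervals for comparisons between treatment combinations. Existing guarantees require the nonzero effects to be large enough for perfect screening. We ask how much of the gain follows from sparsity and heredity alone. For models of exponential size, we determine the exact exponent of the minimax length of honest intervals under complete randomization. Weak heredity does not improve the exponent given by sparsity, and the gain disappears at $2^{K/2}$ nonzero effects. Strong heredity improves the exponent and moves this threshold to $12^{K/4}$. With bounded replication, these are also the thresholds for uniformly consistent estimation, both of a given treatment mean and of the largest one. The upper bound rests on a new covering theorem for strongly hereditary models.

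**Keywords:** causal inference; design-based inference; effect heredity; honest confidence interval; minimax rate; simplicial complex

## 1 Introduction

### 1.1 Motivation

A factorial experiment with $K$ binary factors has $Q=2^K$ arms, and each arm may contain only one or two of the $N$ units. The mean of a single arm can then be learned only by borrowing information from the others. Shi, Wang and Ding (2025) do this by forward screening followed by restricted least squares. If the true model has $s$ effects, their interval for an arm mean has length of order $(s/N)^{1/2}$, compared with $(Q/N)^{1/2}$ without screening.

Their guarantee combines three assumptions:

- *Sparsity.* At most $s$ factorial effects are nonzero.
- *Heredity.* A nonzero interaction has at least one nonzero parent (weak heredity), or only nonzero parents (strong heredity).
- *Signal strength.* Every nonzero effect exceeds $N^{-1/2}$ by a power of $N$.

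The first two are standard principles of experimental design (Wu and Hamada, 2011). The third is hard to justify for high-order interactions. It matters because an arm mean is a signed sum of all the effects, so many undetectable effects can add up to a large bias. This leads to our question: **without the signal strength condition, how short can a valid interval be, and does heredity help?**

### 1.2 Our contribution

First, we find the minimax length when $s=Q^{a+o(1)}$. Under strong heredity its square is $Q^{h(\delta)+o(1)}/N$, where $h$ is the binary entropy and
$$h(\delta)+\delta\log_2 3=2a .$$
This holds until $\delta$ reaches $1/2$, at $s=12^{K/4}\approx Q^{0.896}$. Beyond that exponent, the unscreened interval is optimal up to a constant. Under weak heredity, this already happens beyond $s=Q^{1/2}$.

Second, we give one estimator that attains these exponents, to any prescribed accuracy, at all arms simultaneously. It needs neither $s$ nor the type of heredity. It also yields intervals for the best of all $Q$ arms, with no condition on ties.

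Third, we prove the covering theorem behind the upper bound. There are doubly exponentially many strongly hereditary models. We show that one library of $\exp(K^{O(1)})$ sets covers every layer of every such model at a nearly optimal worst-case cost.

### 1.3 Literature review

Design-based inference for factorial experiments was developed by Dasgupta et al. (2015) and Zhao and Ding (2022). Shi et al. (2025) added screening; we use the numbering of their manuscript *Forward factorial screening with statistical inference*. Their Section 5 allows weak high-order effects but still requires perfect screening at low orders. Leeb and Pötscher (2005) explain why guarantees based on consistent selection are not uniform.

The closest minimax results concern the sum of the coordinates of a sparse Gaussian mean. Sharpening Cai and Low (2004), Collier et al. (2017) showed that the squared risk for an $s$-sparse vector in $\mathbb R^Q$ is of order $s^2\log(1+Q/s^2)$ times the noise variance. Our result for sparsity alone is a design-based counterpart of their transition at $s=Q^{1/2}$, and is included as a benchmark. Ye and Yang (2019) obtained minimax rates under heredity for estimating a regression function with two-way interactions. Kramer et al. (2026) studied sparse estimation of vectors of treatment means. Addario-Berry et al. (2010) studied detection of signals with combinatorially structured supports. To our knowledge, no earlier work gives the rate for an arm mean under heredity at all orders.

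Our covering theorem is in the spirit of hypergraph containers (Balogh et al., 2015; Saxton and Thomason, 2015), but its proof is different and borrows three ideas from sampling theory. Langevin dynamics quickly reaches small relative Fisher information even when it does not mix (Balasubramanian et al., 2022). Such local stationarity passes to the components of a mixture (Liu et al., 2024). The drift can be regularized by a Moreau envelope (Durmus et al., 2018).

### 1.4 Notation

Let $\mathbb K$ be the power set of $[K]=\{1,\dots,K\}$, identified with $\{0,1\}^K$. For $\mathbb M\subset\mathbb K$, write $\mathbb M_d=\{A\in\mathbb M:|A|=d\}$. Let $h(x)=-x\log_2x-(1-x)\log_2(1-x)$. Other logarithms are natural unless a base is shown. Limits are taken as $K\to\infty$.

## 2 Factorial experiment: setup and question

Unit $i\in[N]$ has a fixed potential outcome $Y_i(z)$ for each arm $z\in\{0,1\}^K$. Let $\overline Y(z)$ be the average over all units, and $\widehat Y(z)$ the average over the units assigned to $z$.

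**Condition 1** (Uniform design)**.** *The experiment is completely randomized with $N_0\ge1$ units per arm, so $N=N_0Q$. The number $N_0$ may depend on $K$.*

**Condition 2** (Bounded outcomes)**.** *$|Y_i(z)|\le1$ for all $i$ and $z$.*

The contrast vectors $g_A(z)=\prod_{j\in A}(2z_j-1)$, $A\in\mathbb K$, form the columns of a matrix $G$ with $G^\top G=QI$. The factorial effects and their saturated estimates are
$$\tau=Q^{-1}G^\top\overline Y,\qquad \widehat\tau=Q^{-1}G^\top\widehat Y .$$
Thus $\overline Y(z)=\sum_A\tau_Ag_A(z)$.

A *model* is a family $\mathbb M\subset\mathbb K$ containing $\varnothing$. A *parent* of $A$ is obtained by deleting one element of $A$. A model is *strongly hereditary* if it contains all parents of its members, and *weakly hereditary* if it contains a parent of each nonempty member. The true model is $\mathbb M^\star=\{\varnothing\}\cup\{A:\tau_A\ne0\}$.

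Let $\mathcal P_0(s)$ be the class of populations satisfying Condition 2 with $|\mathbb M^\star|\le s$. Let $\mathcal P_{\rm W}(s)$ and $\mathcal P_{\rm S}(s)$ be the subclasses in which $\mathbb M^\star$ is weakly and strongly hereditary, respectively.

Fix $\alpha\in(0,1/2)$. An interval for a target $\gamma$ is *honest* over a class $\mathcal P$ if its coverage is at least $1-\alpha$ for every population in $\mathcal P$. We study
$$\operatorname{Len}(\gamma,\mathcal P)=\inf_{\text{honest }I}\ \sup_{\mathcal P}\ \mathbb E\{\text{length of }I\}$$
under two further conditions.

**Condition 3** (Model size)**.** *$s=Q^{a+o(1)}$ for a fixed $a\in(0,1]$.*

**Condition 4** (Sparse weighting vector)**.** *$\gamma=f^\top\overline Y$, where $\|f\|_2=1$ and $f$ has at most $k$ nonzero entries, for a fixed $k$.*

Condition 4 covers an arm mean and, after scaling, the difference between two arms. These are the targets for which Proposition 1 of Shi et al. (2025) shows the largest gain from screening.

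## 3 Screening with pooled effects

### 3.1 Proposed procedure

Effects that are undetectable one at a time may be detectable when summed. We therefore check signed sums of estimated effects over sets built from a prespecified collection.

A *library* $\mathcal C$ is a collection of subsets of $\mathbb K$ that includes the empty set, all singletons and all layers $\mathbb K_d$. The *cost* of $\mathbb M\subset\mathbb K$ is
$$w(\mathbb M)=\min\Big\{\sum_j|\mathbb C_j|^{1/2}:\ \mathbb M\subset\bigcup_j\mathbb C_j,\ \ \mathbb C_j\in\mathcal C\Big\}.$$
It is monotone and subadditive. Let $\mathcal S_r$ consist of the nonempty sets of the form
$$(\mathbb C_1\cup\dots\cup\mathbb C_r)\setminus(\mathbb C'_1\cup\dots\cup\mathbb C'_r),\qquad \mathbb C_j,\mathbb C'_j\in\mathcal C .$$
Define a norm on $\mathbb R^{\mathbb K}$ and a threshold by
$$\|u\|_{\mathcal C}=\max_z\ \max_{1\le r\le Q}\ \max_{\mathbb S\in\mathcal S_r}\frac{|\sum_{A\in\mathbb S}u_Ag_A(z)|}{(r|\mathbb S|)^{1/2}},\qquad
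\zeta=\Big\{\frac{8\log(4Q|\mathcal C|^2/\alpha)}{N}\Big\}^{1/2}.$$

> **Algorithm 1: Pooled factorial screening**
>
> **Input:** Factorial data; library $\mathcal C$; level $\alpha$.
>
> 1. Compute $\widehat\tau$.
> 2. Among all $u$ with $\|\widehat\tau-u\|_{\mathcal C}\le\zeta$, let $\widetilde\tau$ be one whose support has the smallest cost.
>
> **Output:** $\widetilde Y=G\widetilde\tau$.

**Theorem 1** (Finite-sample guarantee)**.** *Under Conditions 1 and 2, with probability at least $1-\alpha$,*
$$\max_z|\widetilde Y(z)-\overline Y(z)|\le4(K+1)\,w(\mathbb M^\star)\,\zeta .$$

Consequently, if $w(\mathbb M^\star)\le W$ throughout a class, then
$$\big[f^\top\widetilde Y\pm4(K+1)\|f\|_1W\zeta\big]\tag{3.1}$$
is honest over that class. A larger library lowers $W$ but raises $\zeta$.

### 3.2 Covering hereditary models

Suppose $\mathbb M$ is strongly hereditary. Each $A\in\mathbb M_d$ can be written as $B_1\cup B_2$ in $3^d$ ways, and both $B_1$ and $B_2$ lie in $\mathbb M$. Hence
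$$|\mathbb M_d|^{1/2}\le3^{-d/2}|\mathbb M| .\tag{3.2}$$
If the library contained $\mathbb M_d$, this would bound its cost. A library containing every possible $\mathbb M_d$ would make $N^{1/2}\zeta$ exponentially large. Our main technical result achieves nearly the same bound with a small library.

**Theorem 2** (Covering theorem)**.** *For every $\varepsilon>0$ there is $R<\infty$ such that, for every $K\ge2$, some library with $\log|\mathcal C|\le K^R$ satisfies*
$$w(\mathbb M_d)\le(K+1)^2e^{\varepsilon K}\,3^{-d/2}|\mathbb M|$$
*for all strongly hereditary $\mathbb M$ and all $0\le d\le K$.*

The constant $3$ cannot be increased. When $d=3m/4$, the largest term in the expansion of $(1+3)^m$ gives
$$3^d\binom md\ge\frac{4^m}{m+1}.\tag{3.3}$$
So (3.2) is nearly an equality for the saturated model on $m$ factors, and $w(\mathbb M_d)\ge|\mathbb M_d|^{1/2}$ for any library.

**Example 1** (Saturated submodels do not suffice)**.** Split $K=2d$ factors into pairs, and let $\mathbb M$ contain the effects using at most one factor from each pair. Then $|\mathbb M|=3^d$ and $|\mathbb M_d|=2^d$. Consider the $d$-subsets of a set of factors comprising $j$ full pairs and one factor from each remaining pair. They include $2^j$ members of $\mathbb M_d$, and there are $\binom{d+j}{j}\ge4^j/(K+1)$ of them. A cover by such sets therefore costs at least $2^d/(K+1)^{1/2}$, whereas Theorem 2 gives about $3^{d/2}$.

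The library in Theorem 2 is built instead from bounded-degree polynomials in Gaussian variables; see Appendix A.

## 4 Inference without perfect screening

### 4.1 Strong heredity

Let $a^\star=\frac14\log_212\approx0.896$. For $a\le a^\star$, let $\delta(a)\in(0,1/2]$ be the unique solution of $h(\delta)+\delta\log_23=2a$. For $a>a^\star$, put $\delta(a)=1/2$. Define $\psi(a)=h\{\delta(a)\}$.

**Theorem 3** (Minimax length under strong heredity)**.** *Under Conditions 1–4,*
$$\operatorname{Len}\{\gamma,\mathcal P_{\rm S}(s)\}^2=Q^{\psi(a)+o(1)}/N .$$
*If $a>a^\star$, then $\operatorname{Len}\{\gamma,\mathcal P_{\rm S}(s)\}=\Theta(N_0^{-1/2})$, which is attained without screening.*

The formula balances two ways of handling the effects of order $d$. Keeping the whole layer costs $\binom Kd^{1/2}$, and screening it costs about $3^{-d/2}s$. The two costs meet at $d\approx\delta(a)K$.

### 4.2 Weak heredity and sparsity alone

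**Theorem 4** (Minimax length under weak heredity)**.** *Under Conditions 1–4, for both $\mathcal P=\mathcal P_{\rm W}(s)$ and $\mathcal P=\mathcal P_0(s)$,*
$$\operatorname{Len}(\gamma,\mathcal P)^2=Q^{\min(2a,1)+o(1)}/N .$$
*If $a>1/2$, then $\operatorname{Len}(\gamma,\mathcal P)=\Theta(N_0^{-1/2})$.*

For $0<a<a^\star$ we have $a<\psi(a)<\min(2a,1)$. Strong heredity therefore recovers part, but not all, of the gain from perfect screening. Table 1 gives some values.

**Table 1:** Exponent of $Q$ in $N\times(\text{length})^2$ for an arm mean.

| | $a=0.25$ | $a=0.5$ | $a=0.75$ | $a=a^\star$ |
|---|---|---|---|---|
| Model known | 0.25 | 0.50 | 0.75 | 0.896 |
| Strong heredity | 0.38 | 0.70 | 0.94 | 1 |
| Weak heredity or sparsity alone | 0.50 | 1 | 1 | 1 |

**Corollary 1** (Consistency thresholds)**.** *Assume Conditions 1–4 with $N_0$ bounded. A uniformly consistent estimator of $\gamma$ over $\mathcal P_{\rm S}(s)$ exists if $a<a^\star$ and does not exist if $a>a^\star$. Over $\mathcal P_{\rm W}(s)$ and $\mathcal P_0(s)$, the same holds with $1/2$ in place of $a^\star$.*

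**Remark 1.** The lower bounds on length hold already at populations with $\tau=0$. Thus the estimator in Algorithm 1 adapts to the true model, but the length of an honest interval must reflect the assumed class.

## 5 An extension to the best treatment combination

Consider $\overline Y_{(1)}=\max_z\overline Y(z)$. Theorem 5 of Shi et al. (2025) treats the best of $o(N^{1/2})$ candidates under perfect screening and a separation condition. With bounded $N_0$, this excludes a comparison of all arms. Because Theorem 1 is simultaneous over arms, we can allow all of them.

**Theorem 5** (Best arm)**.** *Under Conditions 1–3, the displayed formulas in Theorems 3 and 4, and Corollary 1, also hold for $\gamma=\overline Y_{(1)}$.*

The corresponding interval is $[\max_z\widetilde Y(z)\pm4(K+1)W\zeta]$.

## 6 Discussion

The two heredity principles play parallel roles in the theory of perfect screening, but they differ sharply for honest inference. Under weak heredity, a hidden effect needs only a chain of at most $K$ supporting effects. Under strong heredity it needs all its subsets. Theorem 2 limits how far hidden effects can share these subsets before their sum becomes detectable.

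Our results have two main limitations. Below the thresholds they are sharp only up to factors $Q^{o(1)}$, so they do not distinguish the two principles when the interaction order is bounded. Also, Algorithm 1 is not computationally practical, and our value of $R$ is very large. Whether $\psi(a)$ can be attained in time polynomial in $N$ remains open.

## A General results on covering hereditary models

### A.1 Preliminaries

Write $H$ for Shannon entropy, $\mathrm{KL}$ for relative entropy, and $I(p'\mid p)=\int\|\nabla\log(p'/p)\|^2p'$ for relative Fisher information. For laws on $\{0,1\}^K$, let $\bar d(\rho,\rho')$ be the smallest expected Hamming distance over all couplings, divided by $K$. This is a jointly convex metric. We use four standard facts.

**(F1)** If $\bar d(\rho,\rho')\le u\le1/2$, then $|H(\rho)-H(\rho')|\le Kh(u)$. This follows by bounding the entropy of the coordinatewise difference of a coupled pair.

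**(F2)** If $\rho'$ is a product law, then $\bar d(\rho,\rho')^2\le\mathrm{KL}(\rho\|\rho')/(2K)$ (Marton, 1986).

**(F3)** Let $p$ be a product of copies of $\mathcal N(0,1)$ and $\frac13\mathcal N(0,1)+\frac23\mathcal N(b,1)$. Then $\mathrm{KL}(p'\|p)\le C_bI(p'\mid p)$, where $C_b$ depends only on $b$. Each factor has a potential within a bounded distance of a uniformly convex one. The claim therefore follows from the Bakry–Émery criterion, Holley–Stroock perturbation and tensorization (Bakry et al., 2014, Chapter 5).

**(F4)** Let $q$ be a density with $\nabla\log q$ smooth and Lipschitz. The diffusion $dX_t=\nabla\log q(X_t)\,dt+\sqrt2\,dW_t$ has stationary law $q$. By de Bruijn's identity, its transition densities $q_{t,x}$ satisfy $\int_1^\infty I(q_{t,x}\mid q)\,dt\le\mathrm{KL}(q_{1,x}\|q)$ (Bakry et al., 2014, Section 5.2).

To *thin* a set, keep each element independently with probability $2/3$. If $A\sim\pi$, write $\mathsf T\pi$ for the law of the thinned set. The next lemma is an entropy version of (3.2).

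**Lemma 1.** *Every law $\pi$ on $\mathbb K_d$ satisfies $H(\pi)+d\log3\le2H(\mathsf T\pi)$.*

*Proof.* Draw $A\sim\pi$. Independently place each element of $A$ in $B_1$ only, in $B_2$ only, or in both, with equal probabilities. The pair $(B_1,B_2)$ determines $A$ and all the choices, so its entropy is $H(\pi)+d\log3$. Each $B_i$ has law $\mathsf T\pi$. □

### A.2 An approximation lemma

For $\mathbb F\subset\mathbb M$, thinning the uniform law on $\mathbb F$ raises its entropy by at most $\log(|\mathbb M|/|\mathbb F|)$. The thinned law may be very complicated. The key lemma finds another law on $\mathbb F$ that obeys nearly the same bound and whose thinning is close to a member of a small fixed family.

**Lemma 2.** *For every $\kappa\in(0,1/8]$ there is $R<\infty$ such that, for every $K\ge2$, there is a family $\mathcal L$ of laws on $\mathbb K$ with $\log|\mathcal L|\le K^R$ and the following property. For every strongly hereditary $\mathbb M$ and nonempty $\mathbb F\subset\mathbb M$, there are a law $\pi$ on $\mathbb F$, a law $\rho$ on $\mathbb K$, and $\ell\in\mathcal L$ such that*
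$$H(\pi)-H(\rho)\ge\log\frac{|\mathbb F|}{|\mathbb M|}-2\kappa K,\qquad \bar d(\mathsf T\pi,\rho)+\bar d(\rho,\ell)\le\kappa .$$

*Proof.* We use constants $b\ge1$, $\lambda\in(0,1]$ and $t_0\ge1$ with $\eta:=\lambda b^2/2\le\kappa$. They are fixed in Step 5 and depend only on $\kappa$.

**Step 1: smoothing.** Under a law $P$, let $A$ be uniform on $\mathbb F$, let $B$ be a thinning of $A$, and let $X=bB+\xi$, where $\xi\sim\mathcal N(0,I_K)$ is independent of $(A,B)$. Strong heredity gives $B\in\mathbb M$. With $\varphi$ the standard normal density, $X$ has density $p=\varphi e^\Phi$, where
$$\Phi(y)=\log\mathbb E_P\exp\{b\langle B,y\rangle-b^2|B|/2\}$$
is smooth and convex. Its gradient is $\mu(y)=b\,\mathbb E_P(B\mid X=y)$, and
$$\|\mu\|^2\le b^2K,\qquad \operatorname{div}\mu(y)=b^2\,\mathbb E_P(|B|\mid X=y)-\|\mu(y)\|^2 .\tag{A.1}$$

Define the Moreau envelope $\Phi_\lambda(y)=\min_{y'}\{\Phi(y')+\|y-y'\|^2/(2\lambda)\}$. The minimizer solves $y=y'+\lambda\mu(y')$ and is smooth in $y$. The gradient $\mu_\lambda=\nabla\Phi_\lambda$ equals $\mu(y')$. Its Jacobian is $\Sigma(I+\lambda\Sigma)^{-1}$ with $\Sigma=\nabla^2\Phi(y')$, and so lies between $0$ and $I/\lambda$. By (A.1), $\Phi-\eta K\le\Phi_\lambda\le\Phi$.

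Let $q$ be the density proportional to $\varphi e^{\Phi_\lambda}$. Let $\widetilde P$ be the law under which $X\sim q$ and $(A,B)$ given $X$ is distributed as under $P$. We keep the notation $\xi=X-bB$.

Since $q\le e^{\eta K}p$, we have $\widetilde P\le e^{\eta K}P$. Jensen's inequality then gives $\widetilde{\mathbb E}U\le\eta K+\log\mathbb E_Pe^U$ for integrable $U$. Taking $U=-\sqrt\lambda\,b\langle B,\xi\rangle$ and $U=\|\xi\|^2/4$ yields
$$-b\,\widetilde{\mathbb E}\langle B,\xi\rangle\le b^2\sqrt\lambda\,K,\qquad \widetilde{\mathbb E}\|\xi\|^2\le2K .\tag{A.2}$$
Moreover, $H(A)\ge\log|\mathbb F|-\kappa K$ and $H(B)\le\log|\mathbb M|$ under $\widetilde P$.

We next show that smoothing barely changes the gradient. Convexity gives $\langle\mu(y)-\mu(y'),y-y'\rangle\ge0$, that is, $\langle\mu-\mu_\lambda,\mu_\lambda\rangle\ge0$. Hence $\|\mu-\mu_\lambda\|^2\le\langle\mu,\mu-\mu_\lambda\rangle$. Integration by parts gives $\int(\operatorname{div}\mu)\,q=\int\langle\mu,y-\mu_\lambda\rangle q$. Combining these with (A.1) and (A.2),
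$$\int\|\mu-\mu_\lambda\|^2q\ \le\ \widetilde{\mathbb E}\{b^2|B|-b\langle B,X\rangle\}\ =\ -b\,\widetilde{\mathbb E}\langle B,\xi\rangle\ \le\ b^2\sqrt\lambda\,K .\tag{A.3}$$

**Step 2: running the diffusion.** Let $(X_t)$ be the diffusion in (F4) with $X_0\sim q$. Its drift $v(y)=\mu_\lambda(y)-y$ is $\lambda^{-1}$-Lipschitz. Also $\int\|v\|^2q=-\int(\operatorname{div}v)\,q\le K$, so $\int\|y\|^2q\le(1+b)^2K$.

By Girsanov's theorem, the relative entropy of $q_{1,x}$ with respect to the Ornstein–Uhlenbeck law $\mathcal N\{e^{-1}x,(1-e^{-2})I\}$ is at most $b^2K/4$. The density of that law is at most $(2\pi)^{-K/2}e^{K/10}$. Since $q_{1,X_0}$ averages to $q$,
$$\mathbb E\,\mathrm{KL}(q_{1,X_0}\|q)\le\mathbb E\,\mathrm{KL}(q_{1,X_0}\|\varphi)\le\frac{b^2K}4+\frac K{10}+\frac{(1+b)^2K}2\le(1+b)^2K .$$
By (F4), some $t\in[1,1+t_0]$ satisfies $\mathbb E\,I(q_{t,X_0}\mid q)\le(1+b)^2K/t_0$. Because $\nabla\log(p/q)=\mu-\mu_\lambda$, (A.3) gives
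$$\mathbb E\,I(q_{t,X_0}\mid p)\le\iota K,\qquad \iota:=2(1+b)^2/t_0+2b^2\sqrt\lambda .\tag{A.4}$$

Set $X=X_t$ and, given the whole path, draw $(A,B)$ from $P(\cdot\mid X)$. Then $(A,B,X)\sim\widetilde P$, and $X_0\to X\to B\to A$ is a Markov chain. Let $\pi_x$ and $\rho_x$ be the laws of $A$ and $B$ given $X_0=x$. By data processing, $X_0$ has no more mutual information with $A$ than with $B$. Therefore
$$\mathbb E\{H(\pi_{X_0})-H(\rho_{X_0})\}\ge H(A)-H(B)\ge\log(|\mathbb F|/|\mathbb M|)-\kappa K .\tag{A.5}$$

**Step 3: $\rho_x$ is close to $\mathsf T\pi_x$.** Let $p_A$ be the density of $X$ given $A$ under $P$. It has the form in (F3). Given $X_0=x$ and $A$, the density $p_{x,A}$ of $X$ is proportional to $p_Aq_{t,x}/p$. Thus
$$\nabla\log(p_{x,A}/p_A)=\nabla\log(q_{t,x}/p),$$
and $p_{x,A}$ averages to $q_{t,x}$ over $A\sim\pi_x$. By (F3) and (A.4),
$$\mathbb E\,\mathrm{KL}(p_{X_0,A}\|p_A)\le C_b\,\iota K .$$

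The kernel $P(B\in\cdot\mid A,X)$ sends $p_{x,A}$ to the law of $B$ given $X_0=x$ and $A$. It sends $p_A$ to the thinning law of $A$, which is a product law. Data processing, (F2), convexity of $\bar d$ and Jensen's inequality give
$$\mathbb E\,\bar d(\mathsf T\pi_{X_0},\rho_{X_0})\le(C_b\iota/2)^{1/2}.\tag{A.6}$$

**Step 4: $\rho_x$ is close to a fixed small family.** Run the Euler scheme with $n$ steps of size $\beta=t/n\le1$:
$$\widehat X_0=X_0,\qquad \widehat X_{j+1}=\widehat X_j+\beta v(\widehat X_j)+\sqrt{2\beta}\,\omega_{j+1}.$$
Here $\omega\in\mathbb R^{nK}$ collects the standardized increments of the driving Brownian motion. It is standard normal and independent of $X_0$.

By stationarity, an increment of $(X_t)$ over a time at most $\beta$ has $L^2$ norm at most $3(K\beta)^{1/2}$. The errors $e_j=\|\widehat X_j-X_{j\beta}\|_{L^2}$ therefore satisfy
$$e_{j+1}\le(1+\beta/\lambda)e_j+3(\beta/\lambda)(K\beta)^{1/2}.$$
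Hence $e_n\le3\Lambda(K\beta)^{1/2}$, where $\Lambda=e^{(1+t_0)/\lambda}$. Take $n=\lceil9\Lambda^2(1+t_0)\rceil$, so that $e_n\le\sqrt K$.

Let $\operatorname{cl}(y)$ be $y/b$ with each coordinate clipped to $[0,1]$. Write $U_x(\omega)=\operatorname{cl}(\widehat X_n)$ when $X_0=x$. The map $\operatorname{cl}$ is $b^{-1}$-Lipschitz and sends $bB$ to $B$. With (A.2), this gives
$$\|U_{X_0}(\omega)-B\|_{L^2}\le(1+\sqrt2)\sqrt K/b .$$

The derivative of $\widehat X_n$ in each block $\omega_j$ has operator norm at most $\sqrt{2\beta}\,\Lambda$. The Jacobian of $U_x$ thus has squared Frobenius norm at most $2(1+t_0)\Lambda^2K$ almost everywhere. The Gaussian Dirichlet form weights the Hermite component of degree $j$ by $j$. Truncating the Hermite expansion of $U_x$ at degree $d_0=\lceil2(1+t_0)\Lambda^2b^2\rceil$ therefore changes it by at most $\sqrt K/b$ in $L^2$.

The truncation lies in the $L^2$ ball of radius $\sqrt K$ in the space of polynomial maps $\mathbb R^{nK}\to\mathbb R^K$ of degree at most $d_0$. This space has dimension at most $K(nK+1)^{d_0}$. Fix a $(\sqrt K/b)$-net of the ball whose log-cardinality is at most
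$$K(nK+1)^{d_0}\log(1+2b)\le K^R .$$
The net does not depend on $\mathbb F$, $\mathbb M$, $t$ or $x$.

For each $u$ in the net, round every coordinate of $u(\omega)$ to the nearer of $0$ and $1$. Let $\mathcal L$ be the family of resulting laws. Let $u_x$ be a net point nearest to the truncation of $U_x$, and let $\ell_x\in\mathcal L$ be the corresponding law. Then $\|u_{X_0}(\omega)-B\|_{L^2}\le5\sqrt K/b$. A rounded coordinate can differ from that of $B$ only if its squared error is at least $1/4$. Hence
$$\mathbb E\,\bar d(\rho_{X_0},\ell_{X_0})\le100/b^2 .\tag{A.7}$$

**Step 5: choosing the constants and the starting point.** First choose $b$ with $100/b^2\le\kappa^2/2$. Then choose $\lambda$ small and $t_0$ large, so that $\eta\le\kappa$ and $(C_b\iota/2)^{1/2}\le\kappa^2/2$. Put
$$\Gamma(x)=H(\pi_x)-H(\rho_x)-\log(|\mathbb F|/|\mathbb M|),\qquad \mathcal E(x)=\bar d(\mathsf T\pi_x,\rho_x)+\bar d(\rho_x,\ell_x).$$
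By (A.5)–(A.7), some $x$ satisfies $\Gamma(x)-K\mathcal E(x)/\kappa\ge-2\kappa K$. In particular $\Gamma(x)\ge-2\kappa K$. Since $\Gamma(x)\le\log|\mathbb M|\le K\log2$, also $\mathcal E(x)\le\kappa(\log2+2\kappa)\le\kappa$. Take $(\pi,\rho,\ell)=(\pi_x,\rho_x,\ell_x)$. □

### A.3 Proof of Theorem 2

**The library.** Choose $\kappa\le1/8$ with $2\kappa+h(2\kappa)\le\varepsilon$, and take $\mathcal L$ from Lemma 2. For each $\ell\in\mathcal L$ and each $d$, consider the compact convex set
$$\Pi_{\ell,d}=\{\text{laws }\pi\text{ on }\mathbb K_d:\ \bar d(\mathsf T\pi,\ell)\le\kappa\}.$$
If it is nonempty, let $\pi^*$ be its element of largest entropy. The derivative of the entropy at $\pi^*$ toward any $\pi\in\Pi_{\ell,d}$ is nonpositive, so
$$-\sum_A\pi(A)\log\pi^*(A)\le H(\pi^*).\tag{A.8}$$
Order $\mathbb K_d$ by decreasing $\pi^*$, and put every initial segment into $\mathcal C$. Add the empty set, the singletons and the layers. After increasing $R$, we have $\log|\mathcal C|\le K^R$.

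**One efficient set.** Let $\mathbb F\subset\mathbb M_d$ be nonempty, and take $\pi,\rho,\ell$ from Lemma 2. Then $\pi\in\Pi_{\ell,d}$, and the corresponding $\pi^*$ satisfies $\bar d(\mathsf T\pi^*,\rho)\le2\kappa$. Applying Jensen's inequality, (A.8), Lemma 1, and finally (F1) with Lemma 2,
$$
\begin{aligned}
\sum_{A\in\mathbb F}\pi^*(A)^{1/2}
&\ge\exp\Big\{H(\pi)+\tfrac12\sum_A\pi(A)\log\pi^*(A)\Big\}\\
&\ge\exp\{H(\pi)-\tfrac12H(\pi^*)\}\\
&\ge3^{d/2}\exp\{H(\pi)-H(\mathsf T\pi^*)\}\\
&\ge e^{-\varepsilon K}3^{d/2}|\mathbb F|/|\mathbb M| .
\end{aligned}
$$

Let $u_1\ge u_2\ge\cdots$ be the values of $(\pi^*)^{1/2}$, followed by zero. Let $\mathbb C_{(j)}$ be the initial segment of size $j$, and put $\theta=\max_j|\mathbb F\cap\mathbb C_{(j)}|/\sqrt j$. Summation by parts and the Cauchy–Schwarz inequality give
$$\sum_{A\in\mathbb F}\pi^*(A)^{1/2}=\sum_j(u_j-u_{j+1})|\mathbb F\cap\mathbb C_{(j)}|\le\theta\sum_ju_j\big(\sqrt j-\sqrt{j-1}\big)\le\theta(K+1)^{1/2},$$
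because $\sum_ju_j^2=1$ and $\sum_{j\le Q}1/j\le K+1$. Thus some nonempty $\mathbb C\in\mathcal C$ satisfies
$$|\mathbb C|^{1/2}\le(K+1)^{1/2}e^{\varepsilon K}3^{-d/2}|\mathbb M|\cdot\frac{|\mathbb F\cap\mathbb C|}{|\mathbb F|}.\tag{A.9}$$

**Greedy covering.** Start with $\mathbb F=\mathbb M_d$. Choose $\mathbb C$ by (A.9), remove it from $\mathbb F$, and repeat until $\mathbb F$ is empty. The successive fractions $|\mathbb F\cap\mathbb C|/|\mathbb F|$ sum to at most $\sum_{j\le Q}1/j\le K+1$. Summing (A.9) proves the theorem. □

## B Technical proofs

### B.1 A tail bound under complete randomization

**Lemma 3.** *Under Conditions 1 and 2, for every nonzero $f\in\mathbb R^Q$ and $y>0$,*
$$\mathbb P\{|f^\top(\widehat Y-\overline Y)|>y\}\le2\exp\{-N_0y^2/(8\|f\|_2^2)\}.$$

*Proof.* We use the standard martingale argument for permutations. Create $N_0$ slots for each arm $z$, each with weight $f(z)/N_0$. Order the slots so that their weights satisfy $|c_1|\ge\dots\ge|c_N|$, and reveal their occupants in this order.

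Two choices of occupant for slot $j$ can be coupled by a swap with a later slot. The swap changes $f^\top\widehat Y$ by at most $4|c_j|$. The $j$th martingale increment therefore has conditional range at most $4|c_j|$. The Azuma–Hoeffding inequality with $\sum_jc_j^2=\|f\|_2^2/N_0$ gives the claim. □

### B.2 Proof of Theorem 1

**The noise.** We have $\sum_{A\in\mathbb S}(\widehat\tau_A-\tau_A)g_A(z)=f^\top(\widehat Y-\overline Y)$, where $f=Q^{-1}\sum_{A\in\mathbb S}g_A(z)g_A$ satisfies $\|f\|_2^2=|\mathbb S|/Q$. Since $|\mathcal S_r|\le|\mathcal C|^{2r}$, Lemma 3 gives
$$\mathbb P(\|\widehat\tau-\tau\|_{\mathcal C}>\zeta)\le2Q\sum_{r\ge1}\big(|\mathcal C|^2e^{-N\zeta^2/8}\big)^r\le\alpha .$$

**A deterministic inequality.** Let the support of $u$ have cost $w$. Take an optimal cover with $|\mathbb C_1|\ge|\mathbb C_2|\ge\cdots$, padded with empty sets. At most $Q$ of these sets are nonempty, and $|\mathbb C_j|\le w^2/j^2$. The sets
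$$\mathbb S_i=\Big(\bigcup_{2^i\le j<2^{i+1}}\mathbb C_j\Big)\setminus\Big(\bigcup_{j<2^i}\mathbb C_j\Big),\qquad i=0,\dots,K,$$
are disjoint and cover the support. Each nonempty $\mathbb S_i$ belongs to $\mathcal S_{2^i}$ and satisfies $2^i|\mathbb S_i|\le w^2$. Therefore
$$\|Gu\|_\infty\le(K+1)\,w\,\|u\|_{\mathcal C}.\tag{B.1}$$

**Conclusion.** When $\|\widehat\tau-\tau\|_{\mathcal C}\le\zeta$, the vector $\tau$ is feasible in Algorithm 1. Then $u=\widetilde\tau-\tau$ has $\|u\|_{\mathcal C}\le2\zeta$, and its support has cost at most $2w(\mathbb M^\star)$. Apply (B.1). □

### B.3 A general lower bound

Let $f$ satisfy Condition 4. Choose a set $J$ of at most $k^2$ factors on which the arms in the support of $f$ are pairwise distinct, and put $K'=K-|J|$. For $A\subset J^c$, orthogonality shows that $(g_{A\cup J'}^\top f)^2$ has average $\|f\|_2^2=1$ over $J'\subset J$. We can therefore fix an extension $A^+$, with $A\subset A^+\subset A\cup J$, such that $|g_{A^+}^\top f|\ge1$. The map $A\mapsto A^+$ is injective.

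**Lemma 4.** *Let $\mathbb D$ be a family of $D$ subsets of $J^c$. Let $\nu$ be a random probability vector on $\mathbb D$ that takes at most $Q$ values and satisfies $\mathbb E\nu(A)=1/D$ and $\nu(A)\le1/n$ for all $A\in\mathbb D$. Put $r=\lceil(KD/n)^{1/2}\rceil$.*

*Suppose that, for any $r$ values $\nu_1,\dots,\nu_r$ of $\nu$, the family $\{A^+:\sum_j\nu_j(A)>0\}$ lies in a strongly (respectively, weakly) hereditary model of size at most $\min(s,Q^{0.9})$.*

*Then there is $c>0$, depending only on $\alpha$, such that the following hold for large $K$, with $\Delta=c(D/N)^{1/2}$ and $\mathcal P=\mathcal P_{\rm S}(s)$ (respectively, $\mathcal P_{\rm W}(s)$):*

*(i) $\operatorname{Len}(\gamma,\mathcal P)\ge(1/2-\alpha)\Delta$.*

*(ii) Every estimator of $\gamma$ errs by at least $\Delta/2$ with probability at least $1/4$ for some population in $\mathcal P$.*

*If $f$ is the indicator of an arm, both statements also hold for $\overline Y_{(1)}$.*

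*Proof.* We apply the second moment method to randomly generated finite populations. Let $c\le1/4$.

**The effects.** Draw independent copies $\nu_1,\dots,\nu_r$ of $\nu$, and let $\mathbb M$ be the associated hereditary model. Put $x_{A^+}=(\Delta/r)\sum_j\nu_j(A)$ for $A\in\mathbb D$, and let the other entries of $x$ be zero. Define
$$\tau_B=\frac2N\big(1+\lfloor Nx_B/2\rfloor\big)\operatorname{sign}(g_B^\top f)\quad\text{for }B\in\mathbb M,$$
with $\operatorname{sign}(0)=1$, and $\tau_B=0$ otherwise. The support of $\tau$ is exactly $\mathbb M$, and $x_B\le|\tau_B|\le x_B+2/N$. For large $K$,
$$f^\top G\tau\ge\Delta,\qquad \|G\tau\|_\infty\le\|\tau\|_1\le\Delta+2|\mathbb M|/N\le2c .$$

Call the draw *good* if $n\sum_j\langle v,\nu_j\rangle\le K+2rn/D$ for every possible value $v$ of $\nu$. For each $v$, the left side is a sum of independent $[0,1]$ variables with total mean $rn/D$. A Chernoff bound and a union bound show that the draw is good with probability at least $1-Qe^{-K}\to1$. The alternative prior is the law of $\tau$ given a good draw. The null is $\tau=0$.

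**The populations.** The entries of $G\tau$ are multiples of $2/N$ in $[-1/2,1/2]$, and $N$ is even. For each $z$, there is therefore a list of $N$ signs with average $(G\tau)(z)$. Assign this list to the units in uniformly random order, independently over $z$. The resulting population belongs to $\mathcal P$ and has factorial effects exactly $\tau$.

Given $\tau$ and the treatment assignment, the arms yield independent samples drawn without replacement from their lists. We compare these with samples drawn with replacement, as in Stam (1978). If a list has a fraction $p$ of plus signs, the fraction remaining after $j$ draws has mean $p$ and variance $p(1-p)j/\{(N-j)(N-1)\}$. By the chain rule and $\mathrm{KL}\le\chi^2$, the total relative entropy is at most
$$Q\sum_{j<N_0}\frac{j}{(N-j)(N-1)}\le\frac2Q .$$
Up to $o(1)$ in total variation, the outcomes are thus independent signs with means $(G\tau)(z)$.

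**The second moment.** In the independent model, let $\tau,\tau'$ be independent draws from the alternative prior. The $\chi^2$ divergence of the alternative mixture from the null satisfies
$$1+\chi^2=\mathbb E\prod_z\{1+(G\tau)(z)(G\tau')(z)\}^{N_0}\le\mathbb Ee^{N\langle\tau,\tau'\rangle}\le e^{8c}\,\mathbb Ee^{N\langle x,x'\rangle}.$$
Fix the good draw $(\nu'_l)$, and remove the conditioning on $(\nu_j)$ at the cost of a factor $1+o(1)$. Then $N\langle x,x'\rangle=\sum_jU_j$, where the variables
$$U_j=\frac{c^2D}{r^2}\sum_l\langle\nu_j,\nu'_l\rangle$$
are independent with mean $c^2/r$. They satisfy $0\le U_j\le c^2\{KD/(r^2n)+2/r\}\le1$. Using $e^u\le1+2u$ on $[0,1]$, we obtain
$$1+\chi^2\le\{1+o(1)\}e^{8c+2c^2}.$$

For small $c$ and large $K$, the total variation distance between the two data laws is therefore at most $1/2-\alpha$. The target is $0$ under the null and at least $\Delta$ under the alternative. This is also true of $\overline Y_{(1)}$ when $f$ is the indicator of an arm.

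Under the null, an honest interval must contain $0$ and meet $[\Delta,\infty)$ with probability at least $1-2\alpha-(1/2-\alpha)=1/2-\alpha$. This proves (i). Thresholding an estimator at $\Delta/2$ gives a test whose two error probabilities sum to at least $1/2$. This proves (ii). □

### B.4 Proofs of Theorems 3–5 and Corollary 1

**Upper bounds.** Fix $\varepsilon>0$ and use the library of Theorem 2, for which $\zeta=Q^{o(1)}N^{-1/2}$. Covering by singletons or by layers gives
$$w(\mathbb M^\star)\le\min\{s,(K+1)Q^{1/2}\}.$$
With (3.1), this proves the upper bound on the exponent in Theorem 4, and in Theorem 3 when $a\ge a^\star$.

Now let $a<a^\star$ and $\delta=\delta(a)$, and assume strong heredity. A layer with $d\le\delta K$ costs at most $\binom Kd^{1/2}\le Q^{h(\delta)/2}$. By Theorem 2, a layer with $d>\delta K$ costs at most
$$(K+1)^2e^{\varepsilon K}3^{-\delta K/2}s=e^{\varepsilon K}Q^{h(\delta)/2+o(1)} .$$
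Sum over the layers and apply (3.1). Since $\varepsilon$ is arbitrary, the upper bound in Theorem 3 follows.

The same bounds hold for $\overline Y_{(1)}$, because $|\max_z\widetilde Y(z)-\overline Y_{(1)}|\le\|\widetilde Y-\overline Y\|_\infty$. Running Algorithm 1 with $\alpha=1/K$ and small $\varepsilon$ gives the consistency claims. Finally, Lemma 3 shows that the unscreened interval $f^\top\widehat Y\pm\{8\log(2/\alpha)/N_0\}^{1/2}$ is always honest.

**Lower bounds under strong heredity.** Fix $\delta'\in(0,1/2]$, and put $d=3\lfloor\delta'K'/3\rfloor$ and $m=4d/3$. Let $\mathbb D$ consist of the subsets of $J^c$ with size between $m/4$ and $3m/4=d$. Then $D=Q^{h(\delta')+o(1)}$.

Draw a uniform $m$-subset $V$ of $J^c$. Given $V$, let $\nu$ be the law that picks a size $j\in[m/4,3m/4]$ with probability $\binom{K'}j/D$ and then a uniform $j$-subset of $V$. By symmetry, $\mathbb E\nu$ is uniform on $\mathbb D$. Also $\nu\le1/n$ with $n=\binom md$.

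For $r$ such sets $V_1,\dots,V_r$, all the subsets of the sets $V_j\cup J$ form a strongly hereditary model. By (3.3), its size is at most
$$2^{|J|}r2^m\le2^{|J|+1}(K+1)(3^dD)^{1/2}=Q^{\{h(\delta')+\delta'\log_23\}/2+o(1)} .$$
If $\delta'<\delta(a)$, this is eventually at most $\min(s,Q^{0.9})$. Lemma 4 then gives a squared length of at least $Q^{h(\delta')+o(1)}/N$. Letting $\delta'\uparrow\delta(a)$ proves the lower bound on the exponent.

If $a>a^\star$, we may take $\delta'=1/2$. Then $D=\Theta(Q)$ and $\Delta=\Theta(N_0^{-1/2})$. Lemma 4 gives the last claim of Theorem 3 and rules out uniform consistency for bounded $N_0$.

**Lower bounds under weak heredity.** Let $\mathbb D$ be any family of $D$ subsets of $J^c$. Let $\nu$ be the point mass at a uniformly chosen member, so $n=1$. Joining each of the $r$ sets $A^+$ to $\varnothing$ by a chain gives a weakly hereditary model of size at most $1+Kr\le3K^{3/2}D^{1/2}$.

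For any $0<a'<\min(a,1/2)$, Lemma 4 applies with $D=\lfloor Q^{2a'}\rfloor$. Letting $a'\uparrow\min(a,1/2)$ gives the exponent in Theorem 4. If $a>1/2$, the lemma applies with $D=2^{K'}$ and gives $\Delta=\Theta(N_0^{-1/2})$. These bounds pass to $\mathcal P_0(s)\supset\mathcal P_{\rm W}(s)$.

The last sentence of Lemma 4 gives all the corresponding lower bounds for $\overline Y_{(1)}$. □
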